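\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

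\title{The Sharp Gap Between Perturbational Complexity and Sample Complexity in Kernel Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long and Han introduced the perturbational complexity $\Delta(\epsilon)$ for reinforcement learning with a generative simulator and rewards in the unit ball of a reproducing kernel Hilbert space. They proved that $n$ samples leave an error of order at least $\Delta(n^{-1/2})$ and that about $n^2$ samples attain this error, and they left the gap open. We determine its worst-case size. Suppose that the action space is finite, or that the kernel is H\"older continuous on a bounded domain. If $\Delta(n^{-1/2})<\delta$, then $\widetilde O(n/\delta^2)$ samples give error $O(\delta)$, with polynomial dependence on the horizon. This holds for known transitions and, under the Bellman assumption of Long and Han, for unknown transitions. In the second case no sampling distribution has to be supplied. A lower bound for adaptive algorithms shows that the factor $\delta^{-2}$ is necessary, even for estimating only the optimal value. When $\Delta(\epsilon)=O(\epsilon^\beta)$ with $\beta<1$, the error after $N$ samples thus improves from $N^{-\beta/4}$ to $N^{-\beta/(2+2\beta)}$, and the new exponent is optimal. For merely continuous kernels the exponent $\beta/4$ cannot be improved.
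\end{abstract}

\section{Introduction}
A function in the unit ball of a reproducing kernel Hilbert space (RKHS) can be learned in $L^2(\nu)$, where $\nu$ is the sampling distribution, at a rate that does not depend on the dimension. Reinforcement learning (RL) asks for more, since the error must be small under the distribution generated by any policy. Long and Han \cite{LH} measured this difficulty by the \emph{perturbational complexity by distribution mismatch} $\Delta(\epsilon)$. It is the largest change in the expected reward of a policy that a perturbation of $L^2(\nu)$-size $\epsilon$ can cause, for the best choice of $\nu$.

Let $n(\delta)$ be the least $n$ with $\Delta(n^{-1/2})<\delta$, and let $N(\delta)$ be the number of samples needed to reach accuracy $\delta$. In this introduction we suppress logarithms and powers of the horizon, both in sample sizes and in accuracies. The main theorems of \cite{LH} then read
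\begin{equation}\label{eq:old}
n(\delta)\lesssim N(\delta)\lesssim n(\delta)^2 .
\end{equation}
The square matters most for the hard, high-dimensional problems that motivated the theory: if $n(\delta)=\delta^{-d}$, the upper bound is $\delta^{-2d}$. This mismatch is the first open problem listed in \cite{LH}, and it leads to our question:

\medskip
\emph{How much larger than $n(\delta)$ can the sample complexity be?}
\medskip

We show that, whenever a certain Gaussian width is finite,
\begin{equation}\label{eq:new}
n(\delta)\lesssim N(\delta)\lesssim n(\delta)\,\delta^{-2},
\end{equation}
and that both ends are attained. In the example above, $\delta^{-2d}$ becomes $\delta^{-d-2}$. The width is finite for every kernel when the action space is finite. It is also finite for every H\"older continuous kernel on a bounded domain, such as the Laplace and Mat\'ern kernels.

The factor $\delta^{-2}$ has a simple origin. With $n(\delta)$ samples one can evaluate any single policy. A policy acts on the RKHS only through the mean embeddings of its state-action distributions, and at resolution $\delta$ there are only $\exp(O(\delta^{-2}))$ of these. When the transition is known, a union bound finishes the argument.

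The main difficulty arises when the transition is unknown. One must then learn the reachable embeddings and a good sampling distribution together. An estimated set of embeddings contains spurious directions that may be expensive to sample. Replacing it by a nearby set that is cheap to sample can double the worst-case error, and doing so at every step costs a factor exponential in the horizon. We use the fact that the families of embeddings served by one sampling distribution form a \emph{convex} set. Projection onto this set does not increase the mean square error over any weighted collection of candidate policies. An elimination scheme with $\widetilde O(\delta^{-2})$ rounds turns this average guarantee into a guarantee for an optimal policy.

\bigskip
\noindent\textbf{Our Contribution}
\begin{enumerate}
\item We construct problems with $A$ actions and $\Delta(n^{-1/2})\le\delta$ on which every adaptive algorithm needs order $n\delta^{-2}\log A$ samples to estimate the optimal value. For large $A$ this reaches $n^2$ (Theorem~\ref{thm:lower}).
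\item For known transitions we prove an upper bound that matches this lower bound up to constants. It also contains the $n^2$ bound of \cite{LH}, without the logarithmic loss in accuracy (Theorem~\ref{thm:known}).
\item For unknown transitions we prove \eqref{eq:new} under the Bellman assumption of \cite{LH} (Theorem~\ref{thm:unknown}). This is our main result. The bound depends only on the complexity of the true transition, and the algorithm finds its own sampling distributions.
\item We identify the optimal worst-case exponent under the condition $\Delta(\epsilon)=O(\epsilon^\beta)$. It is $\beta/(2+2\beta)$ when the width is finite and $\beta/4$ in general (Propositions~\ref{prop:rate} and~\ref{prop:sharp}).
\end{enumerate}

\noindent\textbf{Related Literature}
The closest work is \cite{LH}. Its results are surveyed in \cite{LH2}, and a related complexity for supervised learning is developed in \cite{CLW}. We know of no published improvement of \eqref{eq:old} in its general setting. Other guarantees for kernel RL are stated in terms of information gain \cite{Du,Yeh}. Hu and Simchi-Levi \cite{HS} find the minimax regret when rewards and transition densities lie in a Sobolev space. Our bounds assume neither eigenvalue decay nor a transition density. Wagenmaker and Jamieson \cite{WJ} combine experimental design with forward estimation of expected features in finite-dimensional linear MDPs.

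Estimating the optimal value can be much easier than learning a policy \cite{KVB}, although not always \cite{Lee}. Lower bounds for policy learning therefore do not settle the value estimation problem posed in \cite{LH}. For a single state, adaptive best-arm identification and value estimation are studied in \cite{MXJ,OV}, and we claim no novelty for that case of Theorem~\ref{thm:lower}. The factor $\delta^{-2}$ in our lower bound comes from having many states.

Several of our tools are borrowed. The lower bound uses the sparse superposition codes of \cite{JB} and a soft-covering argument in the style of \cite{HV}. Our estimator of a single linear functional is the robust inverse propensity estimator of Camilleri, Katz-Samuels and Jamieson \cite{CKJ}. Theorem~\ref{thm:known} combines it with entropy bounds, one of which uses the trajectory trees of \cite{KMN}. Liu and Moitra \cite{LM} use a projection in relative entropy to stop errors from compounding in low-rank sequence models, and our projection serves the same purpose. The Gaussian change of measure in Section~\ref{sec:unknown} is familiar from PAC-Bayesian margin bounds \cite{LS}. The last stage of our algorithm is a form of feature matching \cite{AN}.

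\medskip
\noindent\textbf{Notation}: The letters $c,C$ denote positive universal constants that may change between occurrences; numbered constants are fixed. We write $[H]=\{1,\dots,H\}$, and $\widetilde O$ hides logarithmic factors. A set is $t$-separated if its distinct points are at distance greater than $t$.

\section{Preliminary}
\subsection{Markov Decision Process}
We consider a Markov decision process (MDP) with horizon $H$, a Borel state space $\cS$ and a compact action space $\cA$, both in Euclidean spaces. Put $\cZ=\cS\times\cA$. The initial distribution is $\mu$, the transition kernels are $P=(P_h)$, and the mean rewards are $r=(r_h)$. For a randomized Markov policy $\pi$, let $\rho_{h,\pi}$ be the law of the state-action pair at step $h$. We set
\[
J(\pi)=\sum_{h=1}^H\int r_h\rmd\rho_{h,\pi},\qquad J^*=\sup_\pi J(\pi),\qquad
\Pi_P=\{\rho_{h,\pi}: h\in[H],\ \pi\text{ a policy}\}.
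\]

\subsection{Reproducing Kernel Hilbert Space}
Let $k$ be a continuous positive definite kernel on $\cZ$ with $k(z,z)\le1$. Its RKHS $\cH$ is separable, with norm $\|\cdot\|$, unit ball $\BB$ and feature map $\phi(z)=k(z,\cdot)$. For probability measures $\rho,\nu$ on $\cZ$, write
\[
\phi(\rho)=\int\phi\rmd\rho,\qquad \Sigma_\nu=\int\phi\otimes\phi\rmd\nu .
\]
Then $\ip{\phi(\rho)}{g}=\int g\rmd\rho$, $\ip{g}{\Sigma_\nu g}=\|g\|_{L^2(\nu)}^2$ and $\tr\Sigma_\nu\le1$. Let $\cK\subset\BB$ be the convex set of all mean embeddings $\phi(\rho)$. The embeddings reachable at step $h$ form the set
\[
K_h=\{\phi(\rho_{h,\pi}):\pi\text{ a policy}\}\subset\cK.
\]
For $g\in\cH$ put $V_g(s)=\max_a g(s,a)$. A measurable maximizer exists, and we call it greedy for $g$.

\subsection{Gaussian Width}
For $X\subset\cH$ define
\[
w(X)=\sup_E\ \EE\sup_{x\in X}|\ip{G_E}{x}|,
\]
where $G_E$ is a standard Gaussian vector in a finite-dimensional subspace $E\subset\cH$. For finite $X$ the supremum is attained at the span of $X$. We use the following standard facts \cite[Chapter 3]{LT}.
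\begin{enumerate}[label=(G\arabic*)]
\item Let $X,X_1,\dots,X_L\subset b\BB$, with $X$ finite. Then
\[
w(X)\le b\sqrt{2\log(2|X|)},\qquad w\Big(\bigcup_iX_i\Big)\le\max_iw(X_i)+b\sqrt{2\log L}.
\]
With probability at least $1-q$, we have $\max_{x\in X}|\ip{G_E}{x}|\le w(X)+b\sqrt{2\log(1/q)}$.
\item (Sudakov) A $t$-separated subset of $X$ has at most $\exp(Cw(X)^2/t^2)$ points.
\item (Dual Sudakov) In the seminorm $\|g\|_X=\sup_{x\in X}|\ip gx|$, the ball $\BB$ has a $t$-net with at most $\exp(Cw(X)^2/t^2)$ points.
\end{enumerate}

\section{Problem Setup}
We work in the model of \cite{LH}. A family $\cM$ of MDPs has known $\cS,\cA,H,\mu$ and $k$. Its transitions range over a given set, and its rewards range over all of $\BB^H$. One \emph{sample} is a query $(h,z)$ to a simulator, which returns $r_h(z)$ plus independent standard Gaussian noise, together with a next state drawn from $P_h(\cdot\mid z)$. Algorithms may be adaptive and randomized. They output an estimate $\hat J$ of $J^*$ and a policy $\hat\pi$.

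\begin{defn}[\cite{LH}]
The perturbation response, and the perturbational complexity of a transition $P$, are
\[
\mathcal R(P,\epsilon,\nu)=\sup\Big\{\Big|\int g\rmd\rho\Big|:\rho\in\Pi_P,\ g\in\BB,\ \|g\|_{L^2(\nu)}\le\epsilon\Big\},
\qquad \Delta_P(\epsilon)=\inf_\nu\mathcal R(P,\epsilon,\nu).
\]
\end{defn}

When the transition is known, the complexity $\Delta_\cM$ of the family equals $\Delta_P$. Otherwise, the definition of $\Delta_\cM$ in \cite{LH} requires $\nu$ to be produced by a sampling procedure common to all $P$. We only need the immediate consequence
\begin{equation}\label{eq:family}
\Delta_P(\epsilon)\le\Delta_\cM(\epsilon)\quad\text{for every transition $P$ of }\cM.
\end{equation}
The lower bound of \cite{LH} states that $n$ samples leave a worst-case expected error $\EE|\hat J-J^*|$ of at least $\Delta_\cM(n^{-1/2})/12$. The upper bounds there use $O(Hn^2)$ samples. With probability $1-p$, they give policy error $CH\Delta_\cM(n^{-1/2})\sqrt{1+\log(nH/p)}$ for known transitions. For unknown transitions satisfying a Bellman assumption, the leading $H$ becomes $H^3$.

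\subsection{Properties of Sampling Distributions}
Fix an integer $n\ge1$ and $\delta\in(0,1]$. For $x\in\cH$ put
\begin{equation}\label{eq:cover}
|x|_\nu^2=\ip{x}{(I+n\Sigma_\nu)^{-1}x}
=\sup_{g\in\cH}\big\{2\ip xg-\|g\|^2-n\|g\|_{L^2(\nu)}^2\big\}.
\end{equation}
We say that $\nu$ \emph{covers} $x$ if $|x|_\nu<\delta$.

\begin{lem}\label{lem:cover}
\begin{enumerate}[(i)]
\item If $\Delta_P(n^{-1/2})<\delta$, then some $\nu$ covers every point of $\bigcup_hK_h$.
\item The set of pairs $(x,\nu)$ such that $\nu$ covers $x$ is convex.
\item If $\nu$ covers $x$, then $\|(I+n\Sigma_\nu)^{-1}x\|\le\delta$, and the function $\psi_x=n(I+n\Sigma_\nu)^{-1}x$ satisfies
\[
\int\psi_x^2\rmd\nu\le n\delta^2,\qquad
\Big|\int\psi_xf\rmd\nu-\ip xf\Big|\le\delta\quad\text{for all }f\in\BB.
\]
\end{enumerate}
\end{lem}
\begin{proof}
The number $|x|_\nu$ is the supremum of $\ip xg$ subject to $\|g\|^2+n\|g\|^2_{L^2(\nu)}\le1$. For $x\in K_h$ it is therefore at most $\mathcal R(P,n^{-1/2},\nu)$, which gives (i). The last expression in \eqref{eq:cover} is a supremum of affine functions of $(x,\nu)$, which gives (ii).

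For (iii), let $M=I+n\Sigma_\nu$. Both $M^{-2}$ and $n\Sigma_\nu M^{-2}$ are at most $M^{-1}$, which gives the two norm bounds. Finally, $\ip xf-\int\psi_xf\rmd\nu=\ip{M^{-1}x}{f}$.
\end{proof}

\subsection{Two Width Parameters}
Our upper bounds involve
\[
w_\Pi=\max_h w(K_h),\qquad
w_\cA=\max\Big\{1,\ \sup_{s\in\cS}w\big(\{\phi(s,a):a\in\cA\}\big)\Big\}.
\]

\begin{prop}\label{prop:width}
Both parameters are at most $\max\{1,w(\phi(\cZ))\}$. If $\cA$ is finite, then for every kernel and state space,
\[
w_\cA^2\le2\log(2|\cA|),\qquad w_\Pi^2\le2H\log(2|\cA|).
\]
\end{prop}
\begin{proof}
The first claim holds because $|\int g\rmd\rho|\le\sup_z|g(z)|$. The bound on $w_\cA$ follows from (G1).

For $w_\Pi$, realize each transition as a measurable function of the current pair and an independent uniform variable. Let $U$ consist of these variables and the initial state. Each action sequence $\mathbf a\in\cA^h$ then determines a pair $z(U,\mathbf a)$ at step $h$. For every policy and every $g\in\cH$,
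\[
\Big|\int g\rmd\rho_{h,\pi}\Big|\le\EE_U\max_{\mathbf a\in\cA^h}|g(z(U,\mathbf a))|.
\]
Take $g=G_E$, exchange the expectations, and apply (G1).
\end{proof}

If $\cZ\subset[0,1]^d$ and $\|\phi(z)-\phi(z')\|\le L\|z-z'\|_\infty^\eta$ with $\eta\in(0,1]$, Dudley's entropy bound gives $w(\phi(\cZ))^2\le Cd\eta^{-1}\log(2+L)$. To bound $w_\cA$ it suffices to have this continuity in the action, uniformly in the state, and $d$ is then the dimension of $\cA$.

\section{Lower Bound}
The hard problems have $H=1$. They have no transitions to learn, so the lower bound applies to both cases treated in Section~\ref{sec:upper}.

\begin{thm}\label{thm:lower}
There is a universal constant $C_0$ with the following property. Let $d\ge2$, $S$ and $A$ be positive integers with
\begin{equation}\label{eq:range}
C_0\log d\le\log A\le\frac{d}{C_0S}.
\end{equation}
Let $\alpha\in(0,1]$, and put $\delta=\alpha/\sqrt S$ and $n=16d/\alpha^2$. There is a family $\cM$ with $H=1$, $S$ states, $A$ actions and $k(z,z)\le\alpha^2$ such that
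\[
\Delta_\cM(\epsilon)\le\delta\min\{1,\epsilon\sqrt n\}\quad\text{for all }\epsilon>0,
\]
and every algorithm using $N\le nS\log A/320$ samples satisfies
\[
\sup_{r\in\BB}\bP\Big(|\hat J-J^*|\ge\frac\delta{128}\Big)\ge\frac14,\qquad
\sup_{r\in\BB}\bP\Big(J^*-J(\hat\pi)\ge\frac\delta{128}\Big)\ge\frac14 .
\]
\end{thm}

\begin{rem}
For $\alpha=1$ the bound has order $n\delta^{-2}\log A$. For the largest $A$ allowed by \eqref{eq:range}, it has order $n^2$. The parameter $\alpha$ is used in Section~\ref{sec:discussion}.
\end{rem}

We will hide one good action in each state and show that the resulting reward looks like a Gaussian vector. The next lemma controls the information that adaptive queries reveal about such a vector.

\begin{lem}\label{lem:info}
Let $v\sim\mathcal N(0,I_d)$ and $y_i=\ip{b_i}{v}+\varepsilon_i$ for $i\in[N]$, with independent standard Gaussian noise. Suppose that $b_i$ is a function of $y_1,\dots,y_{i-1}$ and that $\sum_i\|b_i\|^2\le\kappa$ always holds. Let $f(v,y)$ be the ratio of the conditional density of $y$ given $v$ to the marginal density of $y$. Then $\log f(\cdot,y)$ is a polynomial of degree at most two, and $\EE f(v,y)^{1/4}\le e^\kappa$ under the joint law.
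\end{lem}
\begin{proof}
Put $\Lambda=\sum_ib_ib_i^\top$, so that $\tr\Lambda\le\kappa$. The conditional density of $y$ is proportional to $\exp(-\frac12\sum_i(y_i-\ip{b_i}v)^2)$. Hence the posterior of $v$ is $\mathcal N(m,\Gamma)$, where $\Gamma=(I+\Lambda)^{-1}$ and $m=\Gamma\sum_iy_ib_i$. By Bayes' formula, $f$ is the ratio of the posterior and prior densities. With $u=v-m$,
\[
\log f=\tfrac12\log\det(I+\Lambda)+\tfrac12\|m\|^2+\ip mu-\tfrac12u^\top\Lambda u
\le\tfrac\kappa2+\tfrac12\|m\|^2+\ip mu .
\]
Since $\Gamma\preceq I$, it follows that
\begin{equation}\label{eq:fmoment}
\EE[f^{1/4}\mid y]\le\exp\big(\tfrac\kappa8+\tfrac18\|m\|^2+\tfrac1{32}\|m\|^2\big)\le e^{\kappa/8}e^{\|m\|^2/4}.
\end{equation}
Next, $\det(I-\Gamma/2)=2^{-d}\det(I+(I-\Gamma))\le2^{-d}e^\kappa$, because $0\preceq I-\Gamma\preceq\Lambda$. Gaussian integration gives
\[
\EE[e^{\|v\|^2/4}\mid y]=\det(I-\Gamma/2)^{-1/2}\exp\big(\tfrac14m^\top(I-\Gamma/2)^{-1}m\big)
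\ge2^{d/2}e^{-\kappa/2}e^{\|m\|^2/4}.
\]
The left side has expectation $2^{d/2}$. Thus $\EE e^{\|m\|^2/4}\le e^{\kappa/2}$, and \eqref{eq:fmoment} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the kernel.} Condition \eqref{eq:range} implies $S\le d$ and $A\ge d^{C_0}$, and it forces $d$ to be large when $C_0$ is large. Write $\gamma_d=\mathcal N(0,I_d)$. There are vectors $c_{s,a}\in\bR^d$, for $s\in[S]$ and $a\in[A]$, with the following properties.
\begin{enumerate}[(a)]
\item Each $c_{s,a}$ has norm at most $2\sqrt d$. For all actions $a_s$ and all choices of signs,
\[
\tfrac12\sqrt{Sd}\le\Big\|\sum_s\pm c_{s,a_s}\Big\|\le2\sqrt{Sd}.
\]
\item $\frac1{SA}\sum_{s,a}c_{s,a}c_{s,a}^\top\succeq I/4$.
\item For every $s$ and every polynomial $Q$ of degree at most two,
\[
\big|\tfrac1A\#\{a:Q(c_{s,a})>0\}-\gamma_d(Q>0)\big|\le A^{-1/4}.
\]
\end{enumerate}
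To see this, draw the vectors independently from $\gamma_d$. Property (a) consists of at most $2(2A)^S\le e^{3d/C_0}$ conditions, each failing with probability at most $2e^{-cd}$. Property (b) is the usual bound on the least singular value of an $SA\times d$ Gaussian matrix. The sets in (c) form a class of VC dimension at most $(d+1)^2$. For each $s$, the expected largest discrepancy is therefore at most $Cd/\sqrt A$ \cite[Section 8.3]{Ver}, and (c) fails with probability at most $CSdA^{-1/4}$. For large $C_0$, each of the three properties fails with probability less than $1/3$.

Let $\mu$ be uniform and let $\phi(s,a)=\alpha c_{s,a}/(2\sqrt d)$ define the kernel. By (b), the RKHS is $\bR^d$ with its Euclidean norm, and the uniform distribution $\nu$ on $\cZ$ has $\Sigma_\nu\succeq I/n$. Together with (a), this gives
\begin{equation}\label{eq:block}
\frac1S\sum_s\max_a|\ip g{\phi(s,a)}|\le\delta\|g\|,\qquad \|g\|\le\sqrt n\,\|g\|_{L^2(\nu)}.
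\end{equation}
The bound on $\Delta_\cM$ follows.

\emph{Step 2: two priors.} Let $r=\tau\sum_sv_s$, where $\tau=1/(2\sqrt{Sd})$ and the $v_s$ are independent.

Under the first prior, $v_s=c_{s,a_s}$ with $a_s$ uniform in $[A]$. By (a), $\|r\|\le1$. The policy $s\mapsto a_s$ shows that
\[
J^*\ge\frac{\tau\alpha}{2S\sqrt d}\Big\|\sum_sc_{s,a_s}\Big\|^2\ge\frac\delta{16}.
\]
Under the second prior, $v_s\sim\gamma_d$, so $r\sim\mathcal N(0,I/(4d))$. By (G1) and \eqref{eq:range},
\[
\EE\,\frac1S\sum_s\max_a|\ip r{\phi(s,a)}|\le\frac{\alpha\sqrt{2\log(2A)}}{2\sqrt d}\le\frac\delta{\sqrt{C_0}}.
\]
For large $C_0$, the second prior therefore gives $\|r\|\le1$ and $J^*\le\delta/32$ with probability at least $7/8$.

\emph{Step 3: the priors are indistinguishable.} Consider any algorithm with $N\le nS\log A/160$ samples. We pass from one prior to the other by changing the law of one $v_s$ at a time.

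For one such change, condition on all the other vectors and on the internal randomness of the algorithm. Subtract the contribution of those vectors from the observations. What remains is the experiment of Lemma~\ref{lem:info}, with $v=v_s$, $b_i=\tau\phi(z_i)$ and
\[
\kappa=N\tau^2\alpha^2=\frac{4N}{nS}\le\frac{\log A}{40}.
\]
Let $\bP_0$ and $\bP_1$ be the laws of $y$ when $v\sim\gamma_d$ and when $v$ is uniform on $(c_{s,a})_a$. For any $M>0$, integrating (c) over the level sets of $f(\cdot,y)$ gives
\[
\frac{\mathrm d\bP_1}{\mathrm d\bP_0}(y)=\frac1A\sum_af(c_{s,a},y)\ge\int\min\{f(v,y),M\}\rmd\gamma_d(v)-MA^{-1/4}.
\]
Now $\int f(v,y)\rmd\gamma_d(v)=1$, and $f$ is the density of the joint law in Lemma~\ref{lem:info} with respect to $\gamma_d\otimes\bP_0$. Markov's inequality under that law yields
\[
\|\bP_1-\bP_0\|_{TV}=\EE_0\Big(1-\frac{\mathrm d\bP_1}{\mathrm d\bP_0}\Big)_+
\le\bP(f>M)+MA^{-1/4}\le e^\kappa M^{-1/4}+MA^{-1/4}.
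\]
With $M=A^{1/5}$, this is at most $2A^{-1/40}$. After all $S$ changes, the laws of the output under the two priors differ in total variation by at most $2SA^{-1/40}\le1/8$.

\emph{Step 4: conclusion.} Let $\eta=\sup_{r\in\BB}\bP(|\hat J-J^*|\ge\delta/64)$. The event $\{\hat J\ge3\delta/64\}$ has probability at least $1-\eta$ under the first prior and at most $\eta+1/8$ under the second. Step 3 gives $\eta\ge3/8$, which proves the claim for $\hat J$.

Suppose that an algorithm with at most $nS\log A/320$ samples violates the claim for $\hat\pi$. By Chebyshev's inequality, $C\delta^{-2}$ more samples estimate $J(\hat\pi)$ within $\delta/128$ with probability at least $15/16$. Since $\delta^{-2}=nS/(16d)$ and $d$ is large, the total is at most $nS\log A/160$. The resulting estimate has $\eta\le5/16$, a contradiction.
\end{proof}

\section{Upper Bound}\label{sec:upper}
Throughout this section $n\ge1$ is an integer, $\delta\in(0,1]$ and $p\in(0,1)$.

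\subsection{The Case of Known Transition}
Here the sets $K_h$ are known. Algorithm~\ref{alg:known} applies the estimator of \cite{CKJ} to a net of each of them.

\begin{algorithm}[ht]
\caption{Reward Fitting on a Net}\label{alg:known}
\textbf{Input:} $n$, $\delta$, and an odd number of blocks $R$.
\begin{enumerate}
\item Choose $\nu$ covering $\bigcup_hK_h$. For each $h$, choose a maximal $3\delta$-separated set $X_h\subset K_h$.
\item For each $h$, draw $R$ independent blocks of $n$ points $z_i\sim\nu$ and observe their rewards $o_i$ at step $h$. For $x\in X_h$, let $\hat m_h(x)$ be the median of the block means $\frac1n\sum_i\psi_x(z_i)o_i$.
\item Choose $\hat r_h\in\BB$ minimizing $\max_{x\in X_h}|\ip x{\hat r_h}-\hat m_h(x)|$.
\end{enumerate}
\textbf{Output:} the optimal value $\hat J$ and an optimal policy $\hat\pi$ for the rewards $\hat r$.
\end{algorithm}

\begin{thm}\label{thm:known}
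Suppose that $P$ is known and $\Delta_P(n^{-1/2})<\delta$. For a suitable $R$, Algorithm~\ref{alg:known} uses at most
\[
CHn\Big(\min\Big\{n,\frac{w_\Pi^2}{\delta^2}\Big\}+\log\frac{2H}p\Big)
\]
samples. With probability at least $1-p$, it satisfies $|\hat J-J^*|\le14H\delta$ and $J^*-J(\hat\pi)\le28H\delta$.
\end{thm}

\begin{rem}
Consider the family of Theorem~\ref{thm:lower} with $\alpha=1$. Apply Theorem~\ref{thm:known} with $(Ln,2\delta/\sqrt L)$ in place of $(n,\delta)$, where $L$ is a large constant. By Proposition~\ref{prop:width}, $Cn\delta^{-2}\log A$ samples give error below $\delta/128$ with probability $7/8$. The two theorems thus agree up to constants throughout the range \eqref{eq:range}.
\end{rem}

\begin{proof}
By (G2), $\log|X_h|\le Cw_\Pi^2/\delta^2$. For a second bound, let $M=I+n\Sigma_\nu$ and $B=n\Sigma_\nu M^{-1/2}$. By Lemma~\ref{lem:cover}(iii), the map
\[
x\mapsto x-M^{-1}x=BM^{-1/2}x
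\]
moves each point of $X_h$ by at most $\delta$. It therefore sends $X_h$ injectively to a $\delta$-separated subset of $\delta B\BB$. This ellipsoid has width at most $\delta(\tr B^2)^{1/2}\le\delta\sqrt n$. So (G2) also gives $\log|X_h|\le Cn$.

By Lemma~\ref{lem:cover}(iii), each block mean estimates $\ip x{r_h}$ with bias at most $\delta$ and variance at most $2\delta^2$. Its error exceeds $4\delta$ with probability at most $2/9$. The error of the median exceeds $4\delta$ with probability at most $e^{-cR}$.

Take $R$ of order $\max_h\log|X_h|+\log(2H/p)$. With probability at least $1-p$, all medians are then accurate to $4\delta$. On this event $|\ip x{\hat r_h-r_h}|\le8\delta$ on $X_h$. Since $\|\hat r_h-r_h\|\le2$, the same quantity is at most $14\delta$ on $K_h$. The value of every policy is thus estimated within $14H\delta$, and both claims follow.
\end{proof}

\subsection{The Case of Unknown Transition}\label{sec:unknown}
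For $h<H$ put $(T_hg)(z)=\int V_g(s')P_h(\mathrm ds'\mid z)$. We assume that
\begin{equation}\label{eq:bellman}
T_hg\in\cH\quad\text{and}\quad\|T_hg\|\le\|g\|\qquad\text{for all }g\in\cH,\ h<H.
\end{equation}
The Bellman assumption of \cite{LH} is $\|r_h+T_hg\|\le\|g\|+1$ for every MDP in the family. It implies \eqref{eq:bellman}: take $r_h=0$, replace $g$ by $tg$, and let $t\to\infty$. The optimal action values satisfy
\begin{equation}\label{eq:Q}
Q_H^*=r_H,\qquad Q_h^*=r_h+T_hQ_{h+1}^*,\qquad\|Q_h^*\|\le H,\qquad J^*=\int V_{Q_1^*}\rmd\mu .
\end{equation}

The algorithm repeatedly builds a finite tree whose paths approximate sequences of reachable embeddings. To identify a candidate policy across different trees, we use a random linear rule for choosing a path. A \emph{guide} is a tuple $\xi=(\xi_1,\dots,\xi_H)$ of real sequences. Let $\gamma$ be the law under which all entries are independent standard Gaussians. Fix an orthonormal basis $(e_j)$ of $\cH$ and put $\xi_h(y)=\sum_j\xi_{h,j}\ip y{e_j}$. For each $y$ this series converges $\gamma$-almost surely, and we assign it the value zero elsewhere.

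Algorithm~\ref{alg:sweep} builds one tree. Every node $v$ other than the root has a proposed embedding $y_v$ and a corrected embedding $x_v$. It also has estimates $\hat r_v$ of $\ip{x_v}{r_h}$ and $\hat t_v(g)$ of $\ip{x_v}{T_hg}$, where $h$ is its level. All nodes of one level share the same samples.

\begin{algorithm}[ht]
\caption{Projected Sweep}\label{alg:sweep}
\textbf{Input:} a set $\cV$ of guides with $\gamma(\cV)>0$.\\
Place all guides at a root of level $0$, with $\hat t_{\rm root}(g)=\int V_g\rmd\mu$. For $h=1,\dots,H$:
\begin{enumerate}
\item \emph{Branch.} For each node $u$ of level $h-1$, choose a maximal $11\delta$-separated subset $Y_u$ of
\begin{equation}\label{eq:children}
\{y\in\cK:\ip yg\le\hat t_u(g)+3\delta\ \text{ for all }g\in\BB\}.
\end{equation}
If $Y_u$ is empty or infinite, replace it by one point of $\cK$. Give $u$ one child $v$ for each $y_v\in Y_u$. A guide at $u$ moves to the child maximizing $\xi_h(y_v)$, with ties broken in a fixed order. Let $p_v$ be the probability that a guide drawn from $\gamma(\cdot\mid\cV)$ visits $v$.
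\item \emph{Project.} On families indexed by the nodes of level $h$, put $\|x\|_*^2=\sum_vp_v\|x_v\|^2$. Let
\[
\cC=\{(x_v):\text{all }x_v\in\cK,\text{ and a single }\nu\text{ covers all }x_v\}.
\]
Choose $x\in\cC$ within $\|\cdot\|_*$-distance $\delta$ of the metric projection of $y=(y_v)$ onto the closure of $\cC$. Choose $\nu$ covering all $x_v$.
\item \emph{Sample.} Draw a fresh batch from $\nu$ at step $h$. Apply Lemma~\ref{lem:batch} below to each $x_v$ to obtain $\hat r_v$ and $\hat t_v$.
\end{enumerate}
\end{algorithm}

The set $\cC$ is convex by Lemma~\ref{lem:cover}(ii). The projection is taken in the Hilbert space obtained by ignoring nodes with $p_v=0$, but the chosen family is covered at those nodes too. To make the choices measurable, one can restrict the distributions defining $x_v,y_v,\nu$ to a countable dense set and always take the first admissible candidate. The strict inequality in the definition of covering and the slack in \eqref{eq:children} allow this.

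For a guide $\xi$ with path $v_1,\dots,v_H$, define its \emph{score} and its \emph{displacement} by
\[
\hat J(\xi)=\sum_h\hat r_{v_h},\qquad \ell(\xi)=\sum_h\|x_{v_h}-y_{v_h}\|.
\]
The guide is \emph{served} by the sweep if $\ell(\xi)\le16H^2\delta$. The algorithm knows both quantities.

\begin{algorithm}[ht]
\caption{Guide Elimination}\label{alg:main}
\textbf{Input:} $n$, $\delta$, a number of rounds $R$, and a failure parameter $q$ for Lemmas~\ref{lem:batch} and~\ref{lem:match}.
\begin{enumerate}
\item Start with the set $\cV$ of all guides. Repeat the following $R$ times, stopping if $\gamma(\cV)=0$.
\begin{enumerate}[(a)]
\item Draw $\xi'\sim\gamma(\cdot\mid\cV)$. Independently, run Algorithm~\ref{alg:sweep} on $\cV$.
\item If $\xi'$ is served, record its path and score, and delete from $\cV$ every served guide $\xi$ with $\hat J(\xi)\le\hat J(\xi')$.
\end{enumerate}
\item Take the recorded path with the largest score $\hat J$, and let $y_1,\dots,y_H$ be its proposed embeddings. For $h=1,\dots,H$, obtain $\hat\pi_h$ from Lemma~\ref{lem:match} with target $y_h$, using states generated by $\hat\pi_1,\dots,\hat\pi_{h-1}$.
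\end{enumerate}
\textbf{Output:} $\hat J$ and $\hat\pi$ (arbitrary if nothing was recorded).
\end{algorithm}

\begin{thm}\label{thm:unknown}
Suppose that $w_\cA<\infty$, and that the true transition $P$ satisfies \eqref{eq:bellman} and $\Delta_P(n^{-1/2})<\delta$. Put $\iota=\log(eHnw_\cA/(\delta p))$. For suitable $R$ and $q$, Algorithm~\ref{alg:main} uses at most
\[
CH^2w_\cA^4\,\iota^5\,\frac n{\delta^2}
\]
samples. With probability at least $1-p$, it satisfies $|\hat J-J^*|\le31H^3\delta$ and $J^*-J(\hat\pi)\le55H^3\delta$.
\end{thm}

\begin{rem}
By \eqref{eq:family}, the theorem applies to every member of a family satisfying \eqref{eq:bellman} and $\Delta_\cM(n^{-1/2})<\delta$. The error has the same factor $H^3$ as in \cite{LH}. The fitted Q-iteration there is given a sampling procedure that attains $\Delta_\cM$. Algorithm~\ref{alg:main} uses no information about the transitions beyond the two numbers $n$ and $\delta$.
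\end{rem}

We first describe how reachable embeddings evolve. For a state distribution $\lambda$, let $F(\lambda)$ be the closure of the set of all $\phi(\lambda\otimes\pi)$, where $\pi$ ranges over Markov kernels from $\cS$ to $\cA$. This set is convex, and greedy choice shows that its support function is $g\mapsto\int V_g\rmd\lambda$. Hence
\begin{equation}\label{eq:dist}
\dist(y,F(\lambda))=\sup_{g\in\BB}\Big\{\ip yg-\int V_g\rmd\lambda\Big\}.
\end{equation}
Every $y\in F(\lambda)$ satisfies $|\ip yg|\le\int\max_a|g(s,a)|\rmd\lambda(s)$. Taking $g=G_E$ gives
\begin{equation}\label{eq:Fwidth}
w(F(\lambda))\le w_\cA.
\end{equation}

For $x=\phi(\rho)\in\cK$ and $h<H$, let $F_h(x)=F(\rho P_h)$, where $\rho P_h$ is the law of the next state. Its support function is $g\mapsto\ip x{T_hg}$, so it depends only on $x$. By \eqref{eq:bellman} and \eqref{eq:dist},
\begin{equation}\label{eq:lip}
\dist(y,F_h(x'))\le\dist(y,F_h(x))+\|x-x'\|\qquad(x,x'\in\cK).
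\end{equation}
We have $F(\mu)=\overline{K_1}$, and $F_h(x')\subset\overline{K_{h+1}}$ for $x'\in K_h$. Therefore
\begin{equation}\label{eq:propagate}
\dist(y,K_{h+1})\le\dist(y,F_h(x))+\dist(x,K_h).
\end{equation}

The proof of the theorem uses four lemmas. The first supplies the estimates in the sampling step.

\begin{lem}\label{lem:batch}
Fix $h$, $\nu$ and $q\in(0,1/2)$. From $Cnw_\cA^2\log^3(enw_\cA)\log(1/q)$ samples one can construct estimates $\hat r(x)$ and $\hat t(x,g)$ with the following property. For each fixed $x$ covered by $\nu$, with probability at least $1-q$,
\begin{equation}\label{eq:accurate}
|\hat r(x)-\ip x{r_h}|\le2\delta,\qquad\sup_{g\in\BB}|\hat t(x,g)-\ip x{T_hg}|\le2\delta .
\end{equation}
The second estimate is omitted when $h=H$.
\end{lem}
\begin{proof}
A block consists of $L$ independent points $z_i\sim\nu$, with observed rewards $o_i$ and next states $s_i'$. Form
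\[
\frac1L\sum_i\psi_x(z_i)o_i\qquad\text{and}\qquad\frac1L\sum_i\psi_x(z_i)V_g(s_i').
\]
By Lemma~\ref{lem:cover}(iii) and \eqref{eq:bellman}, their means are within $\delta$ of $\ip x{r_h}$ and $\ip x{T_hg}$. The first has variance at most $2n\delta^2/L$.

By symmetrization, the expected largest deviation of the second from its mean, over $g\in\BB$, is at most $2\EE\sup_{g\in\BB}|Z_g|$. Here $Z_g=\frac1L\sum_i\varepsilon_i\psi_x(z_i)V_g(s_i')$, with independent signs $\varepsilon_i$. Condition on the block, and put
\[
U^2=\frac1L\sum_i\psi_x(z_i)^2,\qquad X=\{\phi(s_i',a):i\in[L],\ a\in\cA\}.
\]
By (G1), $w(X)\le w_\cA+\sqrt{2\log L}$. Since $|V_g(s_i')-V_{g'}(s_i')|\le\|g-g'\|_X$, the increment $Z_g-Z_{g'}$ is bounded by $U\|g-g'\|_X$ and is sub-Gaussian with parameter $U\|g-g'\|_X/\sqrt L$. Also $Z_0=0$. Chaining down to scale $L^{-1/2}$ with the nets of (G3) gives
\[
\EE_\varepsilon\sup_{g\in\BB}|Z_g|\le\frac{CU}{\sqrt L}\Big(1+w(X)+\int_{L^{-1/2}}^1\frac{w(X)}t\rmd t\Big)
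\le\frac{CUw_\cA\log^{3/2}(eL)}{\sqrt L}.
\]

We have $\EE U\le\delta\sqrt n$. Take $L=\lceil Cnw_\cA^2\log^3(enw_\cA)\rceil$ with $C$ large. By the inequalities of Markov and Chebyshev, with probability at least $3/4$ both block estimates are within $\delta$ of their means, simultaneously for all $g\in\BB$. Among $C\log(1/q)$ independent blocks, a majority have this property with probability at least $1-q$. Pointwise medians then satisfy \eqref{eq:accurate}.
\end{proof}

Call a node $u$ \emph{accurate} if \eqref{eq:accurate} holds for $x_u$. The root is accurate by convention. Write $F_u=F_h(x_u)$ for a node of level $1\le h<H$, and $F_{\rm root}=F(\mu)$.

\begin{lem}\label{lem:children}
Let $u$ be an accurate node of level less than $H$. Every point of $Y_u$ is within $5\delta$ of $F_u$, and every point of $F_u$ is within $11\delta$ of $Y_u$. Moreover, $w(Y_u)\le C_1w_\cA$ for a universal constant $C_1$.
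\end{lem}
\begin{proof}
On $\BB$, the function $\hat t_u$ is within $2\delta$ of the support function of $F_u$. So the closure of the set \eqref{eq:children} contains $F_u$, and by \eqref{eq:dist} each of its points is within $5\delta$ of $F_u$.

Project an $11\delta$-separated subset of \eqref{eq:children} onto $F_u$. The images are distinct and $\delta$-separated. By (G2) and \eqref{eq:Fwidth}, there are at most $\exp(Cw_\cA^2/\delta^2)$ of them. Thus $Y_u$ is nonempty and finite and is not replaced, and maximality gives the distance $11\delta$.

Finally, write each point of $Y_u$ as its projection plus a vector of norm at most $5\delta$. By (G1),
\[
w(Y_u)\le w_\cA+5\delta\sqrt{2\log(2|Y_u|)}\le C_1w_\cA.\qedhere
\]
\end{proof}

The next lemma shows that errors add up over the levels instead of multiplying. Call a sweep \emph{good} if, at every level, the inaccurate nodes have total weight $\sum p_v\le\delta^2$.

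\begin{lem}\label{lem:sweep}
Given the past, a sweep is good with probability at least $1-Hq/\delta^2$. In a good sweep, the served guides have $\gamma(\cdot\mid\cV)$-measure at least $1/2$.
\end{lem}
\begin{proof}
The weights and embeddings of a level are fixed before its batch is drawn. The expected weight of its inaccurate nodes is therefore at most $q$. Markov's inequality and a union bound give the first claim.

For the second, define
\[
E_h=\Big(\sum_{v\text{ of level }h}p_v\dist(y_v,K_h)^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:cover}(i), every family $x'=(x_v')$ with values in $K_h$ belongs to $\cC$. Let $\bar x$ be the projection of $y$ onto the closed convex set $\overline\cC$. Then both $\|\bar x-y\|_*$ and $\|\bar x-x'\|_*$ are at most $\|y-x'\|_*$. The infimum of $\|y-x'\|_*$ over such families is $E_h$. Since $\|x-\bar x\|_*\le\delta$,
\begin{equation}\label{eq:projection}
\|x-y\|_*\le E_h+\delta,\qquad\Big(\sum_vp_v\dist(x_v,K_h)^2\Big)^{1/2}\le E_h+\delta .
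\end{equation}

Let $v$ be a child of a node $u$ of level $h$. If $u$ is accurate, Lemma~\ref{lem:children} and \eqref{eq:propagate} give
\[
\dist(y_v,K_{h+1})\le\dist(x_u,K_h)+5\delta .
\]
If $u$ is inaccurate, this distance is still at most $2$. The weights of the children of $u$ sum to $p_u$. In a good sweep, Minkowski's inequality and \eqref{eq:projection} therefore give
\[
E_{h+1}\le(E_h+\delta)+5\delta+2\delta .
\]
As $E_1\le5\delta$, we obtain $E_h+\delta\le8h\delta$. By \eqref{eq:projection}, the mean displacement under $\gamma(\cdot\mid\cV)$ is at most $\sum_h8h\delta\le8H^2\delta$. Markov's inequality finishes the proof.
\end{proof}

The last lemma converts a proposed embedding into a decision rule.

\begin{lem}\label{lem:match}
Given $y\in\BB$ and $C\delta^{-2}\log(2/q)$ independent states from $\lambda$, one can construct a Markov kernel $\pi$ such that, with probability at least $1-q$,
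\[
\|\phi(\lambda\otimes\pi)-y\|\le\dist(y,F(\lambda))+\delta .
\]
\end{lem}
\begin{proof}
Let the states be $s_1,\dots,s_L$, and start from $g_1=0$. Let $\pi_i$ be greedy for $g_i$ and put $f_i=\phi(s_i,\pi_i(s_i))$. Let $g_{i+1}$ be the projection of $g_i+(y-f_i)/(2\sqrt L)$ onto $\BB$. This is online gradient ascent \cite{Zin}. Expanding $\|g_{i+1}-g\|^2$ and summing over $i$ gives $\sum_i\ip{g-g_i}{y-f_i}\le2\sqrt L$ for all $g\in\BB$. Hence
\[
\Big\|y-\frac1L\sum_if_i\Big\|\le\frac1L\sum_i\ip{g_i}{y-f_i}+\frac2{\sqrt L}.
\]
The conditional mean of $f_i$ given the past is $m_i=\phi(\lambda\otimes\pi_i)$. By greediness and \eqref{eq:dist}, $\ip{g_i}{y-m_i}\le\dist(y,F(\lambda))$. The mixture $\pi=\frac1L\sum_i\pi_i$ therefore satisfies
\[
\|y-\phi(\lambda\otimes\pi)\|\le\dist(y,F(\lambda))+\frac2{\sqrt L}
+\frac1L\Big|\sum_i\ip{g_i}{m_i-f_i}\Big|+\frac1L\Big\|\sum_i(m_i-f_i)\Big\|.
\]
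Both sums are martingales with increments of norm at most $2$. By Azuma's inequality in Hilbert space \cite[Theorem 3.5]{Pin}, each exceeds $t$ in norm with probability at most $2e^{-t^2/(8L)}$. Take $t=L\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
\emph{Step 1: parameters.} For a large universal constant $C_2$, set
\[
q=e^{-C_2\iota},\qquad\sigma=\frac\delta{C_1w_\cA+\sqrt{2\log(1/q)}},\qquad
R=\Big\lceil\frac{8H}{\sigma^2}+16\log\frac2p\Big\rceil .
\]
Then $R\le CC_2Hw_\cA^2\iota/\delta^2$, so we can fix $C_2$ such that
\begin{equation}\label{eq:budget}
5RHq/\delta^2\le p/2 .
\end{equation}
The sweeps use at most $RH$ batches, each of size at most $Cnw_\cA^2\iota^4$. The last stage uses at most $CH^2\iota/\delta^2$ samples. This gives the stated sample size.

For the analysis only, draw $\zeta\sim\gamma$ independently of the whole run. Define a guide $\xi^*$ by
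\[
\xi^*_{h,j}=\zeta_{h,j}+\frac{\ip{Q_h^*}{e_j}}{H\sigma}.
\]
By the Cameron--Martin formula and \eqref{eq:Q}, its law $\gamma^*$ satisfies
\begin{equation}\label{eq:CM}
\int\Big(\frac{\mathrm d\gamma^*}{\mathrm d\gamma}\Big)^2\rmd\gamma=\exp\Big(\sum_h\frac{\|Q_h^*\|^2}{H^2\sigma^2}\Big)\le e^{H/\sigma^2}.
\end{equation}

\emph{Step 2: the guide $\xi^*$ is deleted.} Condition on the past and on a good sweep. Let $\xi$ be a draw from $\gamma(\cdot\mid\cV)$ independent of $\xi'$. By Lemma~\ref{lem:sweep}, both guides are served with probability at least $1/4$. By symmetry, with probability at least $1/8$ they are both served and $\hat J(\xi)\le\hat J(\xi')$. So the round multiplies $\gamma(\cV)$ by at most $7/8$ in conditional expectation.

Let $\mathcal G$ be the event that all sweeps are good, and let $\cV_{\rm end}$ be the final set. Then $\EE[\mathbf 1_{\mathcal G}\gamma(\cV_{\rm end})]\le(7/8)^R$. By \eqref{eq:CM} and the Cauchy--Schwarz inequality,
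\[
\bP(\mathcal G,\ \xi^*\in\cV_{\rm end})=\EE[\mathbf 1_{\mathcal G}\gamma^*(\cV_{\rm end})]\le e^{H/(2\sigma^2)}(7/8)^{R/2}\le p/2 .
\]

\emph{Step 3: the remaining events.} In any round, the nodes of level $h$ visited by $\xi'$ and $\xi^*$ are determined by these guides and by data that precede the batch of that level. Each of the two nodes is therefore inaccurate with probability at most $q$.

Next, condition on the whole run and on $\zeta_1,\dots,\zeta_{h-1}$. In each round this determines the node $u$ of level $h-1$ visited by $\xi^*$, while $\zeta_h$ remains standard Gaussian. If $u$ is accurate, Lemma~\ref{lem:children} and (G1) give
\begin{equation}\label{eq:noise}
\max_{y\in Y_u}|\zeta_h(y)|\le\delta/\sigma
\end{equation}
with conditional probability at least $1-q$.

Combining these bounds with Step 2, Lemma~\ref{lem:sweep} and \eqref{eq:budget}, we find that the following hold together with probability at least $1-p$:
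\begin{itemize}
\item the guide $\xi^*$ is deleted in some round;
\item in every round, all nodes on the paths of $\xi'$ and $\xi^*$ are accurate;
\item in every round, \eqref{eq:noise} holds along the path of $\xi^*$;
\item all $H$ applications of Lemma~\ref{lem:match} succeed.
\end{itemize}
We work on this event.

\emph{Step 4: the best recorded score is large.} Consider the round in which $\xi^*$ is deleted, and write $x_h,y_h$ for the embeddings along its path. Let $u$ be its node of level $h-1$. The point $y_h$ maximizes $\zeta_h(y)+\ip y{Q_h^*}/(H\sigma)$ over $Y_u$. By \eqref{eq:noise}, Lemma~\ref{lem:children} and $\|Q_h^*\|\le H$,
\[
\ip{y_h}{Q_h^*}\ge\max_{y\in Y_u}\ip y{Q_h^*}-2H\delta\ge\sup_{y\in F_u}\ip y{Q_h^*}-13H\delta .
\]
By \eqref{eq:Q}, the last supremum equals $J^*$ for $h=1$, and $\ip{x_{h-1}}{Q_{h-1}^*-r_{h-1}}$ for $h>1$. Summing over $h$ and using $Q_H^*=r_H$, we get
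\[
\sum_h\ip{x_h}{r_h}\ge J^*+\sum_h\ip{x_h-y_h}{Q_h^*}-13H^2\delta\ge J^*-H\ell(\xi^*)-13H^2\delta .
\]
A deleted guide is served, and a score at least as large as its own is recorded. Therefore
\begin{equation}\label{eq:score}
\hat J\ge\hat J(\xi^*)\ge J^*-16H^3\delta-13H^2\delta-2H\delta\ge J^*-31H^3\delta .
\end{equation}

\emph{Step 5: the output policy attains this score.} Now write $x_h,y_h$ for the embeddings along the selected path, and put $m_h=\phi(\rho_{h,\hat\pi})$. Lemmas~\ref{lem:children} and~\ref{lem:match} give $\|m_1-y_1\|\le6\delta$. Together with \eqref{eq:lip}, they also give
\[
\|m_{h+1}-y_{h+1}\|\le\dist(y_{h+1},F_h(m_h))+\delta\le\|m_h-x_h\|+6\delta .
\]
The selected path belongs to a served guide, so by induction
\[
\|m_h-x_h\|\le6h\delta+\sum_{j\le h}\|x_j-y_j\|\le22H^2\delta .
\]
Since $J(\hat\pi)=\sum_h\ip{m_h}{r_h}$ and the nodes of the path are accurate,
\[
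|J(\hat\pi)-\hat J|\le22H^3\delta+2H\delta\le24H^3\delta .
\]
Both claims follow from this, \eqref{eq:score} and $J(\hat\pi)\le J^*$.
\end{proof}

\section{Discussion on Convergence Rates}\label{sec:discussion}
Let $\mathcal E_N(\cM)$ be the minimax expected error with $N$ samples. The statements below hold both for the value error $|\hat J-J^*|$ and for the policy error $J^*-J(\hat\pi)$. In this section, implied constants may depend on the family and on $\beta$.

\begin{prop}\label{prop:rate}
Suppose that $\sup_P\Delta_P(\epsilon)=O(\epsilon^\beta)$ for some $\beta\in(0,1]$, where $P$ ranges over the transitions of $\cM$.
\begin{enumerate}[(i)]
\item If the transition is known, then $\mathcal E_N=O(N^{-\beta/4})$. If also $w_\Pi<\infty$, then $\mathcal E_N=O(N^{-\beta/(2+2\beta)})$.
\item If all transitions satisfy \eqref{eq:bellman} and $w_\cA<\infty$, then $\mathcal E_N=\widetilde O(N^{-\beta/(2+2\beta)})$.
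\end{enumerate}
\end{prop}
\begin{proof}
Apply Theorems~\ref{thm:known} and~\ref{thm:unknown} with $n\asymp\delta^{-2/\beta}$ and $p=\delta$, and clip $\hat J$ to $[-H,H]$.
\end{proof}

The hard family in Theorem~\ref{thm:lower} depends on the sample size. The next result shows that the exponents are sharp for fixed families as well.

\begin{prop}\label{prop:sharp}
For each $\beta\in(0,1)$ there are two families with $H=1$, compact $\cS,\cA\subset\bR$, continuous kernels and $\Delta_\cM(\epsilon)=O(\epsilon^\beta)$, with the following properties.
\begin{enumerate}[(i)]
\item The first has $w(\phi(\cZ))<\infty$ and $\mathcal E_N\asymp N^{-\beta/(2+2\beta)}$.
\item The second has $\mathcal E_N\gtrsim(N\log N)^{-\beta/4}$.
\end{enumerate}
\end{prop}
\begin{proof}
Put $\alpha_j^2=1/j$, $S_j=\lceil4^j/j\rceil$ and $d_j=\lceil4^{j/\beta}/j\rceil$. Let $A_j=\lceil d_j^{C_0}\rceil$ in case (i), and $A_j=\lfloor\exp(d_j/(C_0S_j))\rfloor$ in case (ii). Since $\beta<1$, condition \eqref{eq:range} holds for all large $j$, and we use only these $j$. Theorem~\ref{thm:lower} gives feature maps $\phi_j$ with $\delta_j\asymp2^{-j}$ and $n_j\asymp4^{j/\beta}$.

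Let $\cS=\prod_j[S_j]$, with the uniform product measure $\mu$. Let $\cA$ be the one-point compactification of $\{(j,a):a\in[A_j]\}$. Both spaces are homeomorphic to compact subsets of $\bR$. In $\cH=\bigoplus_j\bR^{d_j}$, let $\phi(s,(j,a))$ equal $\phi_j(s_j,a)$ in the $j$th summand and zero in the others, and let $\phi(s,\infty)=0$. This map is continuous because $\alpha_j\to0$.

To bound $\Delta_\cM(\epsilon)$, choose $L$ with $2^{-L}\asymp\epsilon^\beta$, and put $b_j=\delta_j\sqrt{n_j}\asymp2^{j(1/\beta-1)}$. Let $\nu$ draw $s\sim\mu$, an index $j\le L$ with probability $p_j$ proportional to $b_j$, and a uniform action $a\in[A_j]$. Take $g=(g_j)\in\BB$ with $\|g\|_{L^2(\nu)}\le\epsilon$. By \eqref{eq:block}, $\sum_{j\le L}p_j\|g_j\|^2/n_j\le\epsilon^2$. For every $\rho\in\Pi_P$, \eqref{eq:block} and the Cauchy--Schwarz inequality then give
\[
\Big|\int g\rmd\rho\Big|\le\sum_j\delta_j\|g_j\|\le\epsilon\sum_{j\le L}b_j+\sum_{j>L}\delta_j=O(\epsilon^\beta).
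\]

For the lower bounds, restrict the reward to the $j$th summand. Every query has a component of norm at most $\alpha_j$ in that summand. The optimal value is at least the value of any policy using the actions $(j,a)$, and at most $S_j^{-1}\sum_s\max_a|\ip r{\phi_j(s,a)}|$. Steps 2--4 of the proof of Theorem~\ref{thm:lower} therefore apply unchanged. They give $\mathcal E_N\ge\delta_j/512$ for $N\le N_j:=n_jS_j\log A_j/320$. Here $N_j\asymp\delta_j^{-2-2/\beta}$ in case (i), and $N_j\asymp\delta_j^{-4/\beta}/j$ in case (ii). Taking the least $j$ with $N_j\ge N$ proves both lower bounds.

In case (i), the $j$th summand contains $e^{O(j)}$ feature vectors, each of norm at most $j^{-1/2}$. Hence, uniformly in $E$,
\[
\bP\Big(\sup_z|\ip{G_E}{\phi(z)}|>t\Big)\le\sum_j2e^{O(j)-jt^2/2}.
\]
Thus $w(\phi(\cZ))<\infty$, and Propositions~\ref{prop:width} and~\ref{prop:rate} give the matching upper bound.
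\end{proof}

We close with two examples.

\medskip
\noindent\textbf{Heavy-Tailed Density Ratios.} Suppose that the ratios $\mathrm d\rho/\mathrm d\nu$, for $\rho\in\Pi_P$, are bounded in $L^{t/(t-1)}(\nu)$ for some $\nu$ and some $t>2$. H\"older's inequality and $|g|\le1$ give $\Delta_P(\epsilon)=O(\epsilon^{2/t})$, a bound also found in \cite{LH}. The rate obtained there with access to $\nu$ is $\widetilde O(N^{-1/(2t)})$. Under \eqref{eq:bellman} and $w_\cA<\infty$, Theorem~\ref{thm:unknown} gives $\widetilde O(N^{-1/(t+2)})$ without knowledge of $\nu$.

\medskip
\noindent\textbf{A Family at the Lower End.} Take one state and actions $j\in\{1,2,\dots,\infty\}$, with $\phi(j)=j^{-\tau}e_j$, $\phi(\infty)=0$ and $\tau=\beta/(2-2\beta)$. The perturbation response is $\sup_j\min\{j^{-\tau},\epsilon/\sqrt{\nu(j)}\}$, so $\Delta_\cM(\epsilon)\asymp\epsilon^\beta$. Sampling each of the first $\delta^{-1/\tau}$ actions $\widetilde O(\delta^{-2})$ times gives error $O(\delta)$. Hence $\mathcal E_N=\widetilde O(N^{-\beta/2})$, and the lower bound of \cite{LH} is attained up to logarithms. The families of Proposition~\ref{prop:sharp} have perturbational complexity of no larger order, yet they are polynomially harder.

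\section{Conclusions and Future Works}
For kernels of finite Gaussian width, perturbational complexity determines the sample complexity of RL up to a factor $\delta^{-2}$, and this factor cannot be reduced in the worst case. Under the Bellman assumption, an unknown transition leaves the worst-case exponent unchanged. Without a width condition, the quadratic gap of \cite{LH} does occur.

Several questions remain. We have not determined the optimal dependence on $H$, and Theorem~\ref{thm:unknown} has $w_\cA^4$ where the lower bound suggests $w_\cA^2$. Our algorithms are not computationally efficient. The projection argument uses that the constant in \eqref{eq:bellman} is one, and we do not know whether a larger constant still allows a bound of the same form. Finally, it would be useful to find a finer quantity that locates an individual problem within the range \eqref{eq:new}.

\end{document}
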